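# Escape Cycles in Learning Models with Small Shocks

Claude

*Autonomous unpublished manuscript*

This paper determines the time path that escape dynamics generate in a class of static learning models with one action, a linear response, and Gaussian shocks. An agent starts at a self-confirming equilibrium and updates a biased regression by discounted least squares with gain $\varepsilon$, while the scale $\sigma$ of the shocks tends to zero. If $\varepsilon\le\sigma^\alpha$ for some $\alpha>4$, the equilibrium persists over polynomial horizons. If $\varepsilon\ge\sigma^\alpha$ for some $\alpha<4$ but $\varepsilon\ll\sigma/\log(1/\sigma)$, the action converges to an explicit periodic function, which jumps to the full information optimum and then returns gradually. At gains of order $\sigma/\log(1/\sigma)$ the return is cut short, at a point I calculate for all but countably many values of the limiting ratio. At larger gains the action spends almost all of a polynomial horizon near the optimum. For a fixed gain of at most $1/2$, this holds over an infinite horizon and from any initial beliefs. In a Phillips curve model and a monopoly model, the return path is a cycloid.

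## 1. INTRODUCTION

In this paper I show that escapes from a self-confirming equilibrium can determine the long run behavior of a learning model. Sargent (1999) found that a government which keeps re-estimating a misspecified Phillips curve repeatedly cuts inflation from the Nash level to about the Ramsey level. Cho, Williams, and Sargent (2002) and Williams (2019) analyzed such episodes with large deviation theory. They hold the shocks fixed and let the gain, the weight on new data, tend to zero. In that limit escapes are exponentially rare.

That limit leaves out much of what makes the simulations interesting. In the monopoly example of Williams (2019), escapes keep the same size as the gain falls. They end when the firm has found the true slope of its demand curve, and each is followed by a gradual return. The theory describes the exit from a given set. It does not give the law of the resulting time series, or say when the equilibrium remains a good prediction of average behavior.

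I answer these questions for discounted least squares by letting the shock scale $\sigma$ vary along with the gain $\varepsilon$. The models are static, with one action, a linear response, and Gaussian shocks. The decision rule is bounded and satisfies a smoothness and single crossing condition (Assumption 2.1). Write $\bar a$ for the self-confirming action, $a^*$ for the action the agent would take knowing the true response, and $\ell=\log(1/(\sigma\varepsilon))$. Starting from the equilibrium, as $\sigma\to0$ the action behaves as follows.

| Gain | Behavior of the action |
|---|---|
| $\varepsilon\le\sigma^\alpha$ with $\alpha>4$ | stays near $\bar a$ |
| $\varepsilon\ge\sigma^\alpha$ with $\alpha<4$, and $\varepsilon\ell/\sigma\to0$ | periodic cycle between $a^*$ and $\bar a$ |
| $\varepsilon\ell/\sigma\to\kappa\in(0,\infty)$, $\kappa$ outside a countable set | periodic cycle between $a^*$ and an interior point $a_\kappa$ |
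| $\varepsilon\ell/\sigma\to\infty$ and $\varepsilon\le1/2$ | near $a^*$ almost all of the time |

A cycle lasts on the order of $1/(\sigma\varepsilon)$ periods. The periodic limit holds for any fixed number of cycles. The statements about where the action spends its time extend, except in the third row, to horizons polynomial in $1/(\sigma\varepsilon)$.

There are two main findings. First, in the middle rows the escapes are caused by shocks, but the limit is not random. I give its shape, amplitude, and period explicitly. In both of my examples the path is a cycloid, and in the second row the average action lies three quarters of the way from $a^*$ to $\bar a$.

Second, in the last row the agent overcomes the misspecification without detecting it and without experimenting on purpose. For a fixed gain this holds over an infinite horizon, from any initial beliefs, and for any bounded decision rule that is continuous at the true coefficients. Thus small gains select the self-confirming equilibrium, while small shocks select the optimum.

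Section 2 sets out the model and Section 3 states the results. Section 4 works out the examples and discusses earlier work, and Section 5 concludes. All proofs are in the appendix.

## 2. THE MODEL

### 2.1. The Basic Setup

At each date $n=0,1,\ldots$ an agent chooses $a_n\in\mathbb R$. The realized instrument and the outcome are

$$p_{n+1}=a_n+\sigma u_{n+1},\qquad z_{n+1}=b_0+b_1p_{n+1}+\sigma\rho\,e_{n+1},\qquad e_n=u_n+\nu W_n. \tag{1}$$

The $u_n$ and $W_n$ are independent standard normal variables. The parameters $b=(b_0,b_1)'$, $\rho\ne0$, and $\nu>0$ are fixed.

The agent regresses $z_n$ on $X_n=(1,p_n)'$, wrongly treating the error as orthogonal to the instrument. Given coefficients $\gamma_n$, the action is $a_n=h(\gamma_n)$, where $h$ is bounded and measurable. I call $a^*=h(b)$ the *optimum*.

### 2.2. Self-Confirming Equilibrium

I describe a regression line by its errors relative to the true line:

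$$\Gamma(m,q,\zeta)=b+\rho\,(\zeta-qm,\ q)',\qquad F(m,q,\zeta)=h(\Gamma(m,q,\zeta))-m.$$

The line $\Gamma(m,q,\zeta)$ has slope error $\rho q$, and level error $\rho\zeta$ at the point $m$. Under a constant action $a$, the population regression is $\Gamma(a,1,0)$. So $\bar a$ is a *self-confirming equilibrium* (SCE) action if $F(\bar a,1,0)=0$.

**Assumption 2.1.** *There are $\bar a>a^*$, an open interval $I\supset[a^*,\bar a]$, and $\zeta_0>0$ such that, for $m\in I$, $|\zeta|<\zeta_0$, and all $q$,*

$$F(m,q,\zeta)=K(m,q,\zeta)\,[\,q-Q(m,\zeta)\,].$$

*The function $Q$ is $C^2$, with $Q_m>0$ and $Q(\bar a,0)=1$. The function $K$ is bounded below by a positive constant on each compact set, and is $C^2$ near $[a^*,\bar a]\times[0,1]\times\{0\}$.*

I write $Q(m)=Q(m,0)$ and $K(m)=K(m,Q(m),0)$. Thus $Q(m)$ is the fraction of the equilibrium bias that makes the agent want to stay at $m$. It rises from $0$ at $a^*$ to $1$ at $\bar a$. The orientation is a normalization: if $\bar a<a^*$ and both $K$ and $Q_m$ are negative, measure the instrument with the opposite sign.

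### 2.3. Adaptation

The agent uses least squares with geometrically declining weights:

$$\gamma_{n+1}=\gamma_n+\varepsilon R_{n+1}^{-1}X_{n+1}(z_{n+1}-\gamma_n'X_{n+1}),\qquad R_{n+1}=R_n+\varepsilon(X_{n+1}X_{n+1}'-R_n). \tag{2}$$

Here $0<\varepsilon\le1/2$, and $R_0$ is positive definite with first entry one. Williams (2019) uses $R_n^{-1}$ in the first equation, and holds this matrix fixed in his examples. My results concern the exact least squares recursion (2).

Let $m_n=(R_n)_{12}$, the discounted average of the instrument. Define $v_n$, $q_n$, and $y_n$ by $\det R_n=(1-\varepsilon)\sigma^2v_n$ and $\gamma_n=\Gamma(m_n,q_n,\sigma y_n)$. The central variable is the scaled *gap* between the action and this average,

$$x_n=\frac{a_n-m_n}{\sigma}=\frac{F(m_n,q_n,\sigma y_n)}{\sigma}.$$

Put $d_{n+1}=x_n+u_{n+1}$. Since $R_{n+1}\gamma_{n+1}=(1-\varepsilon)R_n\gamma_n+\varepsilon X_{n+1}z_{n+1}$, the updating formulas for weighted means and covariances give

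$$\begin{aligned}
m_{n+1}&=m_n+\varepsilon\sigma d_{n+1}, & y_{n+1}&=(1-\varepsilon)y_n+\varepsilon e_{n+1},\\
v_{n+1}&=(1-\varepsilon)v_n+\varepsilon d_{n+1}^2, & q_{n+1}v_{n+1}&=(1-\varepsilon)q_nv_n+\varepsilon d_{n+1}(e_{n+1}-y_n).
\end{aligned}\tag{3}$$

In particular,

$$q_{n+1}-q_n=\varepsilon\,d_{n+1}(e_{n+1}-y_n-q_nd_{n+1})/v_{n+1}. \tag{4}$$

The process *starts at the SCE* if $\gamma_0$ and $R_0$ take their equilibrium values. This means $m_0=\bar a$, $y_0=0$, $q_0=1$, and $v_0=1/(1-\varepsilon)$.

## 3. LONG RUN DYNAMICS

All limits are taken as $\sigma\to0$, with $\varepsilon=\varepsilon(\sigma)$. I write

$$\mu=\varepsilon/\sigma,\qquad \ell=\log\frac1{\sigma\varepsilon},$$

and call a horizon $N=N(\sigma)$ *polynomial* if $\log N=O(\ell)$.

### 3.1. Overview

I begin with an informal account. Suppose the gap stays near a value $x$. By (3), $v\approx1+x^2$ and $qv\approx1$. The drift in the action therefore dilutes the bias to $q\approx1/(1+x^2)$. But the gap can stay bounded only if $q\approx Q(m)$. Hence $x\approx\pm\bar x(m)$, where

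$$\bar x(m)=\sqrt{\frac{(1-Q(m))^+}{Q(m)}}. \tag{5}$$

The action must drift at just the speed that produces the bias which justifies it.

By (4), the gap follows a recursion of its own, with gain $\mu$ in place of $\varepsilon$:

$$x_{n+1}-x_n\approx\mu K(m)Q(m)\,Y,\qquad Y=d\,(e-Q(m)d),\qquad EY=Q(m)\big(\bar x(m)^2-x_n^2\big). \tag{6}$$

The root $\bar x$ is stable. While the gap is near it, the action moves toward the SCE at speed $\bar x(m)$ on the time scale $t=\sigma\varepsilon n$. The root $-\bar x$ is unstable. If shocks push the gap below it, the gap explodes, the regressor becomes very variable, and the bias disappears. This is an escape, and it ends at $a^*$.

The chance per period of such a crossing is roughly $\exp(-S(m)/\mu)$, for a barrier $S(m)$ which vanishes at the SCE. A return takes about $e^\ell$ periods. So the next escape should come when $S(m)$ has fallen to $\mu\ell$.

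### 3.2. Calculating the Return Path and the Barrier

The time needed to return from $a^*$ to $a\in[a^*,\bar a]$ is

$$T(a)=\int_{a^*}^a\frac{dm}{\bar x(m)}.$$

It is finite at $\bar a$ because $Q'(\bar a)>0$. Let $A:[0,T(\bar a)]\to[a^*,\bar a]$ be the inverse of $T$.

For the barrier I need the log moment generating function of $-d(e-qd)$, where $d=x+u$. Integrating over $W$ and then over $u$, as in Lemma 4.1 of Williams (2019), gives

$$H(q,x,\lambda)=-\frac12\log\Omega+\frac{x^2}{2}\left(\frac{(1+\lambda)^2}{\Omega}-1\right),\qquad\Omega=1+2(1-q)\lambda-\nu^2\lambda^2, \tag{7}$$

whenever $\Omega>0$. This function is strictly convex in $\lambda$ and vanishes at $\lambda=0$, with slope $q(1+x^2)-1$.

Let $q=Q(m)\in(0,1)$. If $|x|<\bar x(m)$, then $H$ has a unique positive root $\lambda(q,x)$, which is at most $2(1-q)/\nu^2$. Setting $\lambda(q,x)=0$ for other $x$ gives a continuous function. Define

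$$S(m)=\frac{1}{K(m)q}\int\lambda(q,x)\,dx=\frac{2}{K(m)q}\int_0^{2(1-q)/\nu^2}\sqrt{\frac{\Omega\log\Omega}{(1+\lambda)^2-\Omega}}\;d\lambda. \tag{8}$$

The two expressions agree because each computes the area of $\{(x,\lambda):\lambda>0,\ H<0\}$. This area decreases strictly in $q$, since $H$ increases in $q$. The function $S$ is continuous and positive on $(a^*,\bar a)$. It tends to infinity at $a^*$ and to zero at $\bar a$, and I set $S(m)=0$ for $m\ge\bar a$.

**Definition 3.1.** For $\kappa\ge0$, let $a_\kappa=\inf\{m>a^*:S(m)\le\kappa\}$. The value $\kappa$ is *regular* if $\kappa=0$ or $a_\kappa=\inf\{m>a^*:S(m)<\kappa\}$.

When $\kappa=0$ we have $a_\kappa=\bar a$. Irregular values are discontinuities of the monotone map $\kappa\mapsto a_\kappa$, so there are at most countably many. There are none if $K(m)Q(m)$ is nondecreasing.

### 3.3. Formal Results

The first theorem gives the cycle. Let $A_\kappa$ be the function with period $T(a_\kappa)$ that equals $A$ on $[0,T(a_\kappa))$.

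**Theorem 3.1.** *Let Assumption 2.1 hold and let the process start at the SCE. Suppose that $\varepsilon\ge\sigma^\alpha$ for some $\alpha<4$, and that $\mu\ell\to\kappa<\infty$ with $\kappa$ regular.*

1. *Put $n(t)=\lfloor t/(\sigma\varepsilon)\rfloor$. In probability, uniformly on each compact subset of $(0,\infty)$ that contains no multiple of $T(a_\kappa)$,*
$$a_{n(t)}\to A_\kappa(t),\qquad\gamma_{n(t)}\to\Gamma\big(A_\kappa(t),Q(A_\kappa(t)),0\big).$$

2. *Suppose that $\kappa=0$, and let $N$ be a polynomial horizon with $\sigma\varepsilon N\to\infty$. The empirical distribution of the first $N$ actions converges weakly, in probability, to the law on $(a^*,\bar a)$ with density $1/(T(\bar a)\bar x(a))$.*

*Proof.* See Appendix A.3. ∎

The limit law has no mass at the SCE. When $\kappa>0$ the limit path does not even return to it. As $\kappa\to\infty$ the cycle shrinks to $a^*$, which suggests the next result.

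**Theorem 3.2.**

1. *Let Assumption 2.1 hold, let the process start at the SCE, and suppose that $\mu\ell\to\infty$. For each polynomial horizon with $\liminf\sigma\varepsilon N>0$,*
$$\frac1N\sum_{n<N}E|a_n-a^*|\to0.$$

2. *Suppose that $\varepsilon\ell\to\infty$, as is true for any fixed gain. Assume only that $h$ is bounded, measurable, and continuous at $b$. Then for arbitrary initial beliefs,*
$$\lim_{\sigma\to0}\ \limsup_{N\to\infty}\ \frac1N\sum_{n<N}E|a_n-a^*|=0.$$

*Proof.* See Appendix A.4. ∎

The last result shows that the exponent 4 in Theorem 3.1 cannot be raised.

**Theorem 3.3.** *Let Assumption 2.1 hold, let the process start at the SCE, and suppose that $\varepsilon\le\sigma^\alpha$ for some $\alpha>4$. For each polynomial horizon, $\sigma^{-2}\max_{n\le N}|a_n-\bar a|\to0$ in probability.*

*Proof.* See Appendix A.2. ∎

## 4. EXAMPLES

In both examples the agent optimizes over a large compact interval of actions. The constraint does not bind near $[a^*,\bar a]\times[0,1]\times\{0\}$. Where it binds, it preserves the sign of $F$ and keeps $|K|$ bounded away from zero on compact sets.

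### 4.1. A Phillips Curve Model

In the static model of Sargent (1999), $p$ is inflation and $z$ is unemployment. The natural rate is $b_0>0$. Only surprise inflation affects unemployment, so $b_1=0$ and $\rho<0$. The government minimizes its perceived value of $E(z^2+p^2)$. Its first order condition gives

$$K(m,q,\zeta)=\frac{|\rho|(b_0+\rho\zeta)}{1+\rho^2q^2},\qquad Q(m,\zeta)=\frac{m}{|\rho|(b_0+\rho\zeta)}.$$

Assumption 2.1 holds, with the Ramsey rate $a^*=0$ and the Nash rate $\bar a=|\rho|b_0$. If $|\rho|\le1$ then $K(m)Q(m)$ is increasing, so every $\kappa$ is regular. By (5),

$$\bar x(m)^2=\omega\,\frac{\bar a-m}{m-a^*} \tag{9}$$

with $\omega=1$.

### 4.2. A Monopoly Model

In the example of Williams (2019), $p$ is a price and $z$ is demand, with $b_0>0$, $b_1<0$, and $b_1+\rho<0$. The firm chooses a nonnegative markup to maximize its perceived value of $E(pz)$. When its estimated demand curve slopes down,

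$$K(m,q,\zeta)=-\frac{\rho m}{2(b_1+\rho q)},\qquad Q(m,\zeta)=-\frac{b_0+\rho\zeta+2b_1m}{\rho m}.$$

Otherwise it charges the highest feasible markup. This agrees with the sign of its perceived marginal profit, $\rho m(q-Q)$.

Both $K$ and $Q_m$ have the sign of $\rho$, so Assumption 2.1 holds after a change of orientation if $\rho<0$. Here $a^*=-b_0/(2b_1)$ and $\bar a=-b_0/(2b_1+\rho)$. Equation (9) holds again, now with $\omega=a^*/\bar a$.

**Corollary 4.1.** *In both examples, under the conditions of Theorem 3.1, the return follows the cycloid*

$$\frac{A-a^*}{\bar a-a^*}=\frac{1-\cos\phi}{2},\qquad t=\frac{|\bar a-a^*|}{2\sqrt\omega}(\phi-\sin\phi),\qquad0\le\phi\le\pi,$$

*until it reaches $a_\kappa$. If $\kappa=0$, a cycle lasts $(1+o(1))\,\pi|\bar a-a^*|/(2\sqrt\omega\,\sigma\varepsilon)$ periods, and the limit distribution of $(a_n-a^*)/(\bar a-a^*)$ is Beta$(3/2,1/2)$.*

*Proof.* Substitute (9) in the definition of $T$ and in the density of Theorem 3.1. ∎

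This Beta law has mean $3/4$ and second moment $5/8$. Thus when $\kappa=0$, average inflation is three quarters of the Nash rate. In both examples the average loss relative to the optimum is $5/8$ of the loss in the SCE. These fractions do not depend on any parameter.

### 4.3. Interpretation and Relation to the Literature

Sargent (1999), Cho, Williams, and Sargent (2002), and Williams (2019) explain escapes by noting that a change in the action produces informative data. Equation (5) applies their idea to the return. Moving back toward the SCE is informative too, so it can only proceed by about $\sigma$ in every $1/\varepsilon$ periods. Smaller shocks therefore lengthen the return while making escapes easier. The two effects together produce the regimes above.

Kolyuzhnov, Bogomolova, and Slobodyan (2014) study the Phillips curve model with a diffusion approximation and simulations. They find that large deviation predictions are accurate only at very small gains, and they offer another approximation of the first escape time. The thresholds here are consistent with their finding.

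Sargent and Williams (2005) change the agent's prior about parameter drift. They find priors under which the SCE is not locally stable, and they account for the sustained low inflation in the simulations of Sims (1988). Here the learning rule is the same throughout. Cho and Williams (2024) study recurrent escapes to collusion between firms which choose their model specifications. I know of no earlier theorem giving a periodic limit for escape dynamics, or selecting the optimum as the shocks vanish.

The mechanism also has antecedents elsewhere. Freidlin (2001) showed that small noise can create deterministic oscillations when a barrier crossing time matches a slow time scale. Muratov, Vanden-Eijnden, and E (2005) call this self-induced stochastic resonance; see also Kifer (2009). The condition $S(a_\kappa)=\kappa$ is an instance of their principle. I give a direct proof because here the fast variable explodes, and its dynamics degenerate at both ends of the cycle.

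Anderson (1985) describes bursts in adaptive control caused by a loss of excitation. Nyarko (1991) obtains cycles under misspecified Bayesian learning. Kaji, Kandori, and Yamamoto (2026) use centered coordinates like (3) to study incomplete learning by correctly specified agents who do not discount data.

## 5. CONCLUSION

In the models studied here, the self-confirming equilibrium describes average behavior only when the gain is very small relative to the shocks. At intermediate gains escapes form a periodic cycle, and at larger gains they hold the agent near the optimum.

I have not treated the boundary case $\varepsilon=\sigma^{4+o(1)}$ or irregular values of $\kappa$. Of the three theorems, only part 2 of Theorem 3.2 covers an infinite horizon. Models with several actions or with lagged states remain open.

## APPENDIX A

### A.1. PRELIMINARIES

The letters $c$ and $C$ denote positive constants which do not depend on $\sigma$ or the date. Error terms are uniform over dates, and $\sigma$ is taken to be small. I write $E_n$ for expectation given the history at date $n$, and $\Delta$ for a forward difference. In one-step formulas $d$, $u$, and $e$ carry the date $n+1$.

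Fix $D\ge2$ such that $\bar N=e^{D\ell}$ exceeds the square of the horizon under study. An event is *negligible* if its probability is $O(\bar N^{-3})$. We may discard $O(\bar N^2)$ negligible events.

Replace $(u_n,W_n)$ by $(0,0)$ whenever either coordinate exceeds $4\sqrt{D\ell}$ in absolute value. With probability tending to one, this changes nothing before $\bar N$. The new shocks are symmetric and uniformly sub-Gaussian. Their moments up to order four change by $O(\bar N^{-4})$, and

$$|u_n|+|e_n|+|y_n|\le C\sqrt\ell.$$

Put $w_n=[q_n-Q(m_n,\sigma y_n)]/\sigma$, so that $x_n=K(m_n,q_n,\sigma y_n)w_n$. By (3), (4), and the mean value theorem,

$$\Delta w_n=\mu\,\frac{d(e-y_n-q_nd)}{v_{n+1}}-\varepsilon\big[Q_md+Q_\zeta(e-y_n)\big], \tag{A.1}$$

with the derivatives taken at an intermediate point.

I also use an elementary growth bound. If $G_0>0$ and $G_{n+1}\ge G_n+gG_n^2$ with $0<g\le1$, then $G_n$ passes any level $z\ge3$ within

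$$O\big(1+1/(gG_0)+\log\log z\big)\text{ steps.} \tag{A.2}$$

Indeed, doubling from a level $G\le2/g$ takes at most $3/(gG)$ steps. Once $gG_n\ge2$, this product at least squares at each step.

Write $\langle f\rangle_n=\sum_{j=1}^n\varepsilon(1-\varepsilon)^{n-j}f_j$ for a discounted average. Let $\bar u_n=\langle u\rangle_n$, and let $V_n$ be the discounted average of $x_{j-1}^2$.

**Lemma A.1.** *Suppose that $\varepsilon\le\sigma$ and the process starts at the SCE. Put $\beta=\sqrt\varepsilon\,\ell^2$. With probability tending to one, for all $n\le\bar N$,*

$$|y_n|+|\bar u_n|\le\beta,\qquad|v_n-1-V_n|\le\beta(1+V_n),\qquad|q_nv_n-1|\le\beta\sqrt{v_n}. \tag{A.3}$$

*Proof.* Fix $n$. Outside a negligible event, $y_n$ and $\bar u_n$ are $O(\sqrt{\varepsilon\ell})$. By Hoeffding's inequality, $\langle u^2-1\rangle_n$ and $\langle ue-1\rangle_n$ are $O(\sqrt\varepsilon\,\ell^{3/2})$.

The discounted averages of $x_{j-1}u_j$ and $x_{j-1}e_j$ are sums of conditionally sub-Gaussian martingale differences, with total variance proxy at most $C\varepsilon V_n$. Since $h$ is bounded, $V_n\le C\ell/\sigma^2$. Apply the exponential martingale inequality on each of the $O(\ell)$ dyadic ranges of $1+V_n$. Outside a negligible event, both averages are then at most $C\sqrt{\varepsilon\ell(1+V_n)}$ in absolute value.

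Discard these events for all $n$. By the Cauchy–Schwarz inequality, the discounted average of $d_jy_{j-1}$ is $O(\sqrt{\varepsilon\ell v_n})$. Now expand $d_j=x_{j-1}+u_j$ in (3), noting that $v_0=q_0v_0=1+O(\varepsilon)$. ∎

Call a date *good* if (A.3) holds up to and including it. At good dates $v_n\ge1-\beta$ and $-\beta^2\le q_n\le1+3\beta$. The variable $\tilde m_n=m_n-\sigma\bar u_n$ satisfies $\Delta\tilde m_n=\varepsilon\sigma(x_n+\bar u_n)$. Hence for good dates $j<n$,

$$m_n-m_j=\varepsilon\sigma\sum_{i=j}^{n-1}x_i+O\big(\sigma\beta[1+\varepsilon(n-j)]\big). \tag{A.4}$$

The steps of $\tilde m_n$ are $O(\varepsilon)$. By Assumption 2.1 they point toward $[a^*,\bar a]$ at any fixed small distance from that interval. So at good dates $(m_n,q_n,\sigma y_n)$ is within $o(1)$ of $[a^*,\bar a]\times[0,1]\times\{0\}$. There $F$ is $C^2$ and $c\le K\le C$.

### A.2. PROOF OF THEOREM 3.3

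Here $\beta=o(\sigma^2)$. Work on the event of Lemma A.1 and fix a small $\eta>0$. Suppose that $|x_j|\le\eta\sigma$ for all $j<n$. Then (A.3) gives $|q_j-1|\le2\eta^2\sigma^2$ for $j\le n$. Assumption 2.1 now gives

$$\Delta\tilde m_j=-\varepsilon k_j(\tilde m_j-\bar a)+O(\varepsilon\eta^2\sigma^2),\qquad c\le k_j\le C.$$

It follows that $|m_n-\bar a|\le C\eta^2\sigma^2$. Therefore $|x_n|\le C\eta^2\sigma\le\eta\sigma$, which closes the induction. Thus $|a_n-\bar a|\le C\eta^2\sigma^2$ for all $n\le\bar N$, and $\eta$ is arbitrary. ∎

### A.3. PROOF OF THEOREM 3.1

Under the hypotheses, $\varepsilon\le\sigma$ and $\ell$ is of order $\log(1/\sigma)$. Put

$$\chi=(4-\alpha)/3,\qquad L=\lceil1/\varepsilon\rceil,\qquad r=(\mu\ell)^{1/3},\qquad r_n=\max\{\bar x(m_n),r\}.$$

The number $r$ is the size of the gap at which shocks compete with the drift in (6). The hypotheses give

$$r\le C,\qquad\sigma\le\sigma^\chi r,\qquad\beta=o(r^2),\qquad\mu rL\ge\sigma^{-\chi}. \tag{A.5}$$

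Also, (A.3) shows that $|q_n|\le2\sigma^{4/5}$ if $v_n\ge\sigma^{-4/5}$, and that $q_nv_n=1+o(1)$ otherwise. So at good dates,

$$q_n\ge\sigma^{7/9}\quad\text{implies}\quad v_n=(1+o(1))/q_n. \tag{A.6}$$

Fix a small $\delta>0$ with $2\delta<Q(a_\kappa)$. Constants may depend on $\delta$ unless I say otherwise. Call a date *ordinary* if it is good, $Q(m_n)\ge\delta/2$, and $|x_n|\le\ell$.

#### A.3.1. The Dynamics of the Gap

The first lemma makes (6) precise.

**Lemma A.2.** *At a good date with $|x_n|\le\ell$ and $q_n\ge\sigma^{7/9}$,*

$$\Delta x_n=\mu k_nZ_{n+1},\qquad k_n=(1+o(1))K(m_n)q_n,\qquad Z_{n+1}=d(e-q_nd)+O(\sigma^{1/5}),$$

*where $k_n$ is known at date $n$. At an ordinary date, $q_n=Q(m_n)+o(1)$ and*

$$E_nZ_{n+1}=Q(m_n)\big(\bar x(m_n)^2-x_n^2\big)+o(r^2+x_n^2). \tag{A.7}$$

*Proof.* We have $q_n=Q(m_n)+O(\sigma|x_n|+\sigma\beta)$. So at the current state $F_q=K(m_n)+o(1)$. Put $k_n=F_q/v_n$ and use (A.6). Since $v_{n+1}=v_n(1+O(\varepsilon\ell^2))$, a second order expansion of $F$ with (3) and (4) gives

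$$Z_{n+1}=d(e-q_nd)-dy_n+\frac{\sigma v_n}{F_q}\big[F_md+F_\zeta(e-y_n)\big]+O(\varepsilon\ell^4).$$

The first claim follows because $\sigma v_n\le2\sigma^{2/9}$.

At an ordinary date $v_n$ is bounded. The terms after the first then have conditional mean $O((\beta+\sigma)(|x_n|+\beta))$, which is $o(r^2+x_n^2)$ by (A.5). The first term has mean $1-q_n(1+x_n^2)+O(\bar N^{-4})$. Replacing $q_n$ by $Q(m_n)$ changes this by $o(r^2+x_n^2)$. Finally, if $Q(m_n)>1$ then $Q(m_n)-1\le C(\beta+\sigma|x_n|)$, which is of the same order. ∎

I record some consequences. The centered part of $d(e-qd)$ is $x$ times a linear form in the shocks, plus a centered quadratic form. By Hölder's inequality there are $\lambda_0>0$ and $C$, independent of $\delta$, such that

$$\log E_n\exp(\lambda Z_{n+1})\le\lambda E_nZ_{n+1}+C\lambda^2(1+x_n^2),\qquad|\lambda|\le\lambda_0. \tag{A.8}$$

Before truncation, $d(e-qd)$ is normal given $u$, with standard deviation $\nu|d|$. Hence $|Z_{n+1}|\ge c$ with conditional probability at least $1/2$. Lastly, at ordinary dates with $|x_n|\le\sqrt\ell$,

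$$|\Delta x_n|\le C\mu\ell\le C_0r \tag{A.9}$$

for a constant $C_0$.

**Lemma A.3.** *If $\delta$ is small, there are constants $M$ and $M'\ge2C_0+4$ such that, with probability tending to one, the following hold for all $j<n\le\bar N$. In each case the hypothesis is imposed on all dates $i\in[j,n)$.*

(a) *If the dates are ordinary and $|x_i|\ge2r_i$, then $x_n-x_j\le Mr-c\mu\sum_{i=j}^{n-1}x_i^2$.*

(b) *If the dates are ordinary, $\bar x(m_i)\ge M'r$, and $0\le x_i\le\bar x(m_i)/2$, then $x_n-x_j\ge-r$.*

(c) *If the dates are good, $\sigma^{7/9}\le q_i\le3\delta$, and $1\le x_i\le3$, then $x_n-x_j\ge-1$.*

*Proof.* In each case I give a positive supermartingale, started at one at date $j$ and stopped when the hypothesis fails. The event that it exceeds $e^{3D\ell}$ is negligible. Below, $c_1$ is a small constant, and I use $\mu\ell=r^3$.

(a) By (A.7), $E_iZ_{i+1}\le-cx_i^2$. Also $r^2(1+x_i^2)\le Cx_i^2$. By (A.8), for a smaller $c$ we may use
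$$\exp\Big\{\frac{c_1r^2}{\mu}\Big(x_n-x_j+c\mu\sum x_i^2\Big)\Big\}.$$
This gives the claim with $M=3D/c_1$.

(b) Here $E_iZ_{i+1}\ge c(M'r)^2$, and the hypothesis forces $M'r\le C$. Use $\exp\{-c_1(M'r)^2(x_n-x_j)/\mu\}$, where $c_1$ does not depend on $M'$. This gives $x_n-x_j\ge-3Dr/(c_1M'^2)$. Now take $M'$ large.

(c) Here $E_iZ_{i+1}\ge1/2$ and $k_i\le C\delta$, with $C$ independent of $\delta$. Use $\exp\{-c_1(x_n-x_j)/(\delta\mu)\}$, where $c_1$ does not depend on $\delta$. This gives $x_n-x_j\ge-3D\delta\mu\ell/c_1$, which is at least $-1$ for small $\delta$. ∎

#### A.3.2. The Return

Put $M_1=M+C_0+3$. Call a date $n$ *calm* if it is good and

$$Q(m_n)\ge\delta,\qquad|x_n|\le M_1r_n,\qquad x_n\ge0\ \text{ whenever }\ \bar x(m_n)\ge2M'r.$$

Calm dates are ordinary and satisfy (A.9). The function $\bar x^2$ is Lipschitz where $Q\ge\delta/2$. So by (A.4) and (A.5), if the dates in $[j,n)$ are calm and $n\le j+3L$, then

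$$m_n-m_j=O(\sigma r_j),\qquad r_n=(1+o(1))r_j,\qquad\bar x(m_n)=\bar x(m_j)+o(r_j). \tag{A.10}$$

On such a stretch I freeze the slow variables at date $j$, writing

$$\hat x=\bar x(m_j),\qquad\hat r=r_j,\qquad\hat q=Q(m_j),\qquad\hat k=K(m_j)\hat q.$$

Then $k_i=(1+o(1))\hat k$ and $E_iZ_{i+1}=\hat q(\hat x^2-x_i^2)+o(\hat r^2)$.

**Lemma A.4.** *With probability tending to one, whenever the dates $j,\ldots,j+L\le\bar N$ are calm,*

$$\hat x\ge c\hat r,\qquad\frac1L\sum_{i=j}^{j+L-1}(x_i-\hat x)^2=o(\hat x^2),\qquad T(m_{j+L})-T(m_j)=(1+o(1))\sigma.$$

*Proof.* Fix a small $\eta>0$. Call a date in the window *exposed* if $x_i+\hat x\le\eta\hat r$, so that the gap is near or below the unstable root.

*Step 1: only $o(L)$ dates are exposed.* If $\hat x\ge3M'r$, calm dates have $x_i\ge0$ and none is exposed. So suppose that $r\le\hat r\le3M'r$.

Start a trial at an exposed calm date $i$. End it at the first date that is not calm, or when $x+\hat x\ge2\eta\hat r$, or after $J$ steps, whichever comes first. The number $J$ is chosen below. During the trial, $E_nZ_{n+1}\le5\eta\hat r^2$.

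Let $\lambda=C_1\eta\hat r^2$ and $f_n=\exp\{-\lambda(x_n-x_i)/(\mu\hat k)\}$. We have $e^{-t}\ge1-t+\min(t^2,1)/3$, and $|Z_{n+1}|\ge c$ with probability at least $1/2$. So if $C_1$ is large and then $\eta$ is small,

$$E_nf_{n+1}\ge(1+c\lambda^2)f_n$$

during the trial. By (A.9), $|x_n-x_i|\le C\hat r$ up to and including its last date. Hence $f_n\le e^{C\eta\ell}$, with $C$ independent of $\eta$.

Apply optional stopping to the submartingale $f_n(1+c\lambda^2)^{-(n-i)}$. If the trial ends with $x+\hat x\ge2\eta\hat r$, the final value is at most $e^{-c\eta^2\ell}$. If it lasts $J=\lceil C_\eta/(\mu r)\rceil$ steps, with $C_\eta$ large, the final value is again $o(1)$, because $1/(\mu r)=\ell/r^4$. Therefore the trial ends at a date that is not calm with probability at least $e^{-C\eta\ell}/2$. Choose $\eta$ so that this exceeds $\sigma^{\chi/4}$.

A calm window with more than $(\sigma^{-\chi/2}+2)J$ exposed dates contains at least $\sigma^{-\chi/2}$ successive trials which end at calm dates. This has probability at most $\exp(-\sigma^{-\chi/4})$, which is negligible. By (A.5), $\sigma^{-\chi/2}J=o(L)$.

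*Step 2: averaging.* Put $U_i=(x_i-\hat x)^2$. Since $\mu=o(\hat r^3)$, at calm dates

$$E_i\Delta U_i=-2\mu\hat k\hat q\,(x_i+\hat x)U_i+o(\mu\hat r^3).$$

This is $O(\mu\hat r^3)$ at exposed dates, and at most $-c\mu\hat rU_i+o(\mu\hat r^3)$ at the others.

We have $|\Delta U_i|\le C\hat r\mu\ell$. Apply Azuma's inequality to the martingale part of $U$, stopped at the first date that is not calm. Outside a negligible event, it is $O(\hat r\mu\ell^{3/2}\sqrt L)$ over the window. By (A.5), both this quantity and $U_j$ are $o(\mu\hat r^3L)$. Summing over the window gives $\sum U_i=o(\hat r^2L)$.

So some date is not exposed and has $x_i=\hat x+o(\hat r)$. This forces $\hat x\ge\eta\hat r/3$, and the first two claims follow. By (A.4), $m_{j+L}-m_j=(1+o(1))\sigma\hat x$. Between these two points $\bar x=(1+o(1))\hat x$, which gives the third claim. ∎

#### A.3.3. The Timing of an Escape

**Lemma A.5.** *Suppose that $\kappa>0$, and fix $\theta>0$ and $\bar t<\infty$. With probability tending to one, the following hold up to date $\bar t/(\sigma\varepsilon)$.*

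(a) *No date $n$ that is immediately preceded by $L+1$ calm dates has both $x_n<-M_1r_n$ and $S(m_n)\ge\kappa+\theta$.*

(b) *There is no run of $\theta/(\sigma\varepsilon)$ calm dates on which $S(m_n)\le\kappa-\theta$ and $m_n\le\bar a-\theta$.*

*Proof.* Now $\mu=(\kappa+o(1))/\ell$, and in both parts $m$ lies in a compact subset of $(a^*,\bar a)$. Freeze the slow variables at a calm date $j$. For a small $\eta>0$, let $g(x)$ be either $(1-\eta)\lambda(\hat q,x)$ or $\lambda(\hat q,x)+\eta$. Put

$$f(x)=\exp\Big\{-\frac1{\mu\hat k}\int_0^xg\Big\}.$$

On a calm stretch of at most $3L$ dates starting at $j$,

$$\frac{E_nf(x_{n+1})}{f(x_n)}=E_n\exp\Big\{-\frac{k_n}{\hat k}Z_{n+1}\int_0^1g(x_n+s\Delta x_n)\,ds\Big\}=e^{H(\hat q,x_n,g(x_n))}+o(1). \tag{A.11}$$

To see the last equality, note that the integrand converges uniformly on bounded sets of shocks, by Lemma A.2 and the continuity of $g$. It is uniformly integrable because $0\le g\le2(1-\hat q)/\nu^2+\eta$, and (7) is finite somewhat beyond this range.

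(a) Take $g=(1-\eta)\lambda$. Suppose that such a date $n$ exists. By Lemma A.4, one of the preceding $L+1$ dates has $x_j\ge(1-2\eta)\bar x(m_j)$. Let $j$ be the last one. By (A.10), $S(m_j)\ge\kappa+\theta/2$. Moreover, from date $j+1$ the gap stays in the interval $|x|\le(1-\eta)\hat x$ until it falls below that interval, which happens by date $n$.

On that interval $H(\hat q,x,g(x))\le-c$ by strict convexity, so $f(x_n)$ is a supermartingale there. Also $E_jf(x_{j+1})\le Cf(x_j)$. For a given $j$, the event just described therefore has probability at most

$$C\,\frac{f((1-2\eta)\hat x)}{f(-(1-\eta)\hat x)}\le C\exp\Big\{-\frac{\kappa+\theta/4}{\mu}\Big\}=o(e^{-\ell}),$$

by (8), if $\eta$ is small. There are only $O(e^\ell)$ choices of $j$.

(b) Take $g=\lambda+\eta$. Then $H(\hat q,x,g(x))\ge2c>0$ over the whole calm range of $x$. So $f(x_n)e^{-c(n-j)}$ is a submartingale until the first date that is not calm. Up to and including that date the gap is bounded, by (A.9). Hence

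$$f(x_n)/f(x_j)\le\exp\{(S(m_j)+C\eta)/\mu\}\le\exp\{(\kappa-\theta/2)/\mu\}$$

for small $\eta$. Let $J=\lceil C\ell\rceil$ with $C$ large. By optional stopping, a date that is not calm occurs within $J$ steps with probability at least $\frac12\exp\{-(\kappa-\theta/2)/\mu\}$. This exceeds $e^{-(1-c')\ell}$ for some $c'>0$. A run of $\theta e^\ell$ calm dates requires $\lfloor\theta e^\ell/J\rfloor-1$ successive failures, which is a negligible event. ∎

#### A.3.4. The Escape and the Restart

The rest of the argument is deterministic, on the events obtained above. Call $j$ an *escape date* if $Q(m_j)\ge\delta$ and $x_j<-M_1r_j$.

**Lemma A.6.** *If $\delta$ is small, each escape date $j\le\bar N/2$ is followed by a date $n_0\le j+C\delta/(\sigma\varepsilon)$ such that*

$$Q(m_{n_0})=\tfrac32\delta+o(1),\qquad x_{n_0}\le2r_{n_0},\qquad x_n\ge1\ \text{ for }n_0\le n\le n_0+2L.$$

*From date $j+O(\ell/\varepsilon)$ until $n_0$, we have $|a_n-a^*|+|m_n-a^*|+|q_n|\le C\delta$. In both bounds $C$ is independent of $\delta$.*

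*Proof. Step 1: the gap reaches $-\ell$.* Put $G_n=3r_j+c\mu\sum_{i=j}^{n-1}x_i^2$, with $c$ from Lemma A.3(a). Suppose that $n\le j+L$ and that $-\ell\le x_i\le-2r_i$ for $i\in[j,n)$. These dates are ordinary, so $x_n\le-G_n$. By (A.4) and the definition of $G_n$,

$$r_n^2\le r_j^2+C\mu\sigma^2\sum|x_i|+C\sigma\beta,\qquad G_n^2\ge9r_j^2+12c\mu r^2\sum|x_i|.$$

By (A.5), $G_n\ge2r_n$, so the condition $x_n\le-2r_n$ persists. Since $G_{n+1}\ge G_n+c\mu G_n^2$, the bound (A.2) shows that $x_n<-\ell$ within $o(L)$ steps.

*Step 2: the variance of the regressor becomes large.* Now $w_n\le-c\ell$, while the shocks are $O(\sqrt\ell)$. As long as $q_n$ and $q_{n+1}$ exceed $\delta/4$, equations (A.1) and (A.6) give $\Delta w_n\le-c\mu w_n^2$. But $|w_n|\le C/\sigma$. So by (A.2), $q_n\le\delta/4$ within $o(L)$ further steps.

Since $|\Delta m_n|\le C\varepsilon$, we then have $Q(m_n)\ge\delta/2$ for at least $c/\varepsilon$ more dates. By (3), $q_{n+1}$ is a convex combination of $q_n$ and $(e-y_n)/d$. So by induction, $q_n\le\delta/4$ and $|d|\ge c/\sigma$ throughout these dates. Hence $v_{n_1}\ge c/\sigma^2$ at some date $n_1\le j+2L$.

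*Step 3: the gap turns positive.* Put $s=\sigma^{3/4}$, and let $n_2$ be the first date after $n_1$ with $v_n\le1/s$. On $[n_1,n_2]$, (A.3) gives $|q_n|\le2s$. As $F(m,0,0)=a^*-m$, we have $a_n-a^*=F(m_n,q_n,\sigma y_n)-F(m_n,0,0)=O(s)$. Also

$$m_n-a^*=(1-\varepsilon)^{n-n_1}(m_{n_1}-a^*)+\sum_{i=n_1}^{n-1}\varepsilon(1-\varepsilon)^{n-1-i}(a_i-a^*)+O(\sigma\beta). \tag{A.12}$$

Once $(1-\varepsilon)^{n-n_1}\le s$, we therefore have $m_n-a^*=O(s)$ and $d^2\le C\sigma^{-1/2}=o(v_n)$. From then until $n_2$,

$$v_{n+1}=(1-\varepsilon+o(\varepsilon))v_n.$$

It follows that $n_2-n_1=O(\ell/\varepsilon)$. On the other hand $v_{n+1}\ge(1-\varepsilon)v_n$ always, so $(1-\varepsilon)^{n_2-n_1}\le C\sigma^{5/4}=o(s)$.

Thus at $n=n_2-\lfloor t/\varepsilon\rfloor$, uniformly for bounded $t\ge0$,

$$v_n=(e^t+o(1))/s,\qquad q_n=s(e^{-t}+o(1)),\qquad a_n-a^*=K(a^*)s(e^{-t}+o(1)).$$

Since $\int_0^\infty e^{-2t}dt=1/2$, equation (A.12) gives $m_{n_2}-a^*=K(a^*)s(1/2+o(1))$. So $x_{n_2}$ is positive and of order $\sigma^{-1/4}$, and $q_{n_2}w_{n_2}=o(1)$.

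*Step 4: the gap stays positive.* In this step the constants do not depend on $\delta$. I claim that from $n_2$ until $Q(m_n)$ first exceeds $2\delta$,

$$x_n\ge1,\qquad q_nw_n\le C_1\sqrt\ell, \tag{A.13}$$

where $C_1$ is a large constant. Suppose that this holds up to date $n$. By (A.4),

$$m_n-m_{n_2}\ge\varepsilon\sigma(n-n_2)/2-C\sigma\beta. \tag{A.14}$$

Hence $Q(m_n,\sigma y_n)\ge cs$. It follows that $q_n\ge\sigma^{7/9}$ and $\sigma w_n\le q_n$. The second inequality and (A.13) give $(\sigma w_n)^2\le C_1\sigma\sqrt\ell$. So $q_n=Q(m_n)+o(1)\le3\delta$.

By (4), (A.6), and (A.13),

$$|\Delta q_n|\le C\varepsilon q_n\sqrt\ell\,(x_n+\sqrt\ell)=o(q_n).$$

Since $F$ and $Q$ are Lipschitz and $\mu\ell\le C$, this gives $|\Delta x_n|+|\Delta w_n|\le(C\delta+o(1))x_n$. For small $\delta$, each of $q$, $w$, and $x$ therefore changes by at most a quarter of its value in one step.

In particular, the gap can enter $[1,3]$ from above only at a point exceeding $2$. Lemma A.3(c) then gives $x_{n+1}\ge1$.

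If $q_nw_n\le C_1\sqrt\ell/2$, the second bound in (A.13) also persists. Otherwise $d\ge q_nd\ge(cC_1-C)\sqrt\ell$, where $c$ and $C$ do not depend on $C_1$. For large $C_1$, equations (4) and (A.1) then show that both $q$ and $w$ fall. This proves (A.13).

By (A.14), $Q(m_n)$ passes $2\delta$ within $C\delta/(\sigma\varepsilon)$ dates. Until then $|a_n-a^*|+|m_n-a^*|+|q_n|\le C\delta$.

*Step 5: choosing $n_0$.* While $\delta\le Q(m_n)\le2\delta$, we have $x_n=O(\sqrt\ell)$ and $r_n\ge1$. These dates are ordinary, and $m$ moves by $o(1)$ in $3L$ steps. By Lemma A.3(a), a run with $x_n\ge2r_n$ lasts $O(\sqrt\ell/\mu)=o(L)$ dates. Take $n_0$ to be the first date with $x_n\le2r_n$ after $Q(m_n)$ reaches $3\delta/2$. ∎

#### A.3.5. Completing the Proof

Extend $T$ continuously by constants outside $[a^*,\bar a]$. A date $n_0$ given by Lemma A.6 is calm. Let $j$ be the first later date that is not calm. By Lemma A.4,

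$$T(m_n)-T(m_{n_0})=(1+o(1))\,\sigma\varepsilon(n-n_0)+o(1),\qquad n_0\le n\le j. \tag{A.15}$$

So $j-n_0=O(1/(\sigma\varepsilon))$ and $Q(m_j)\ge\delta$. I now exclude two of the remaining ways in which $j$ could fail to be calm.

First, suppose that $x_j>M_1r_j$. Let $i\in[n_0,j)$ be the last date with $x_i\le2r_i$. By (A.9), (A.10), and Lemma A.3(a), for $i<n\le\min(j,i+L)$,

$$0<x_n\le2r_i+(C_0+M)r-c\mu r_i^2(n-i-1).$$

Since $\mu rL\to\infty$, this forces $j<i+L$. It then gives $x_j<M_1r_j$, a contradiction.

Second, suppose that $x_j<0$ and $\bar x(m_j)\ge2M'r$. Then $j>n_0+2L$, and $\bar x(m_i)\ge M'r$ on the preceding $L+1$ dates. By Lemma A.4, one of these dates has $x_i>\bar x(m_i)/2$. Take the last one. By (A.9), Lemma A.3(b), and induction, $x_n\ge(M'/2-C_0-1)r>0$ for $i<n\le j$. This is again a contradiction.

Hence $j$ is an escape date, $j>n_0+2L$, and $\bar x(m_j)<2M'r$.

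The same reasoning applies from date $0$, which is calm. Since $\bar x(m_0)=0$, Lemma A.4 shows that some date $j\le L$ is not calm. The first case is excluded as before, and the second by (A.10). So there is an escape date no later than $L$.

Next I locate the later escapes. If $\kappa=0$, then $r\to0$, and $\bar x(m_j)<2M'r$ gives $m_j=\bar a+o(1)$.

Suppose that $\kappa>0$. Lemma A.5(a) gives $S(m_j)<\kappa+\theta$. Since $S>\kappa$ on $(a^*,a_\kappa)$, this puts $m_j$ above any given point to the left of $a_\kappa$, if $\theta$ is small. By regularity, arbitrarily close to $a_\kappa$ on the right there is an interval on which $S\le\kappa-\theta$ for some $\theta>0$. Crossing it through calm dates would take at least $c/(\sigma\varepsilon)$ periods, by (A.15). Lemma A.5(b) excludes this. So in both cases, with probability tending to one, $|T(m_j)-T(a_\kappa)|\le\delta$.

Now alternate Lemma A.6 with (A.15). This yields a sequence of escape dates, the first at most $L$, which are $(T(a_\kappa)+O(\delta))/(\sigma\varepsilon)$ periods apart. From $O(\ell/\varepsilon)$ periods after one such date $j$ until the next,

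$$T(m_n)=\sigma\varepsilon(n-j)+O(\delta),\qquad|a_n-m_n|+|q_n-Q(m_n)|=O(\delta).$$

The constants in these $O(\delta)$ terms do not depend on $\delta$. Since $A$ is uniformly continuous and $\delta$ is arbitrary, part 1 follows.

When $\kappa=0$, Lemma A.5 is not used. The description then holds for every cycle that begins before $\bar N/2$. Averaging over the cycles gives part 2. ∎

### A.4. PROOF OF THEOREM 3.2

In both parts $\varepsilon\ge\sigma/\ell$, and $\ell$ is of order $\log(1/\sigma)$. Define

$$\psi_0=q_0^2v_0,\qquad\psi_{n+1}=(1-\varepsilon)\psi_n+\varepsilon(e_{n+1}-y_n)^2.$$

By (3) and the Cauchy–Schwarz inequality,

$$q_n^2\le\psi_n/v_n. \tag{A.16}$$

With truncated shocks, the bounds

$$|m_n|\le C,\qquad y_n^2+\psi_n\le C\ell \tag{A.17}$$

hold at all dates, with larger constants, if they hold at date $0$. I first prove the conclusion of part 1 in two cases. Case 1 is the setting of part 1. Case 2 is the setting of part 2, uniformly over initial states that satisfy (A.17).

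*Step 1: bursts.* Call $n$ a *burst* if $v_n\ge\sigma^{-1/2}$. Put

$$J_0=\lfloor\log(1/\sigma)/(8\varepsilon)\rfloor,\qquad J_1=\lceil\sigma^{-1/8}/\varepsilon\rceil.$$

Three facts follow from (3).

(i) At a burst and for the next $J_0$ dates, $v_n\ge\sigma^{-1/4}$. By (A.16), $\gamma_n=b+o(1)$ on these dates, so $a_n=a^*+o(1)$. Since $(1-\varepsilon)^{J_0}\to0$, we have $m_n=a^*+o(1)$ at the last of them.

(ii) If $|a_n-m_n|$ exceeds a fixed positive constant, then $v_{n+1}\ge c\varepsilon/\sigma^2$. So $n+1$ is a burst.

(iii) If $n+1$ is not a burst, then $|\Delta m_n|\le\sigma^{3/4}\sqrt\varepsilon$. So $m$ moves by $o(1)$ over $J_1$ dates without a burst.

*Step 2: away from the optimum, bursts come quickly.* Fix a small $\delta>0$. Consider a date $j$ with $|m_j-a^*|\ge2\delta$. In Case 1, suppose also that $m_j\in[a^*-3\delta,\bar a]$. I show that, outside a negligible event, a burst occurs in $(j,j+J_1]$. Until one does, (iii) gives $m_n=m_j+o(1)$.

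Divide this period into trials. Each trial begins with a wait of $\lceil\ell/\varepsilon\rceil$ dates. After the wait, $y^2+\psi$ has bounded conditional mean.

Moreover, $4v$ is at least the discounted average over the wait of the indicators of $\{|d_i|\ge1/2\}$. Each such event has conditional probability at least $0.6$. The average lies in $[0,1]$ and has conditional mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Therefore, for a large $C_1$, with probability at least $1/4$ the wait ends with

$$|y_n|\le C_1,\qquad\psi_n\le C_1,\qquad v_n\ge1/C_1. \tag{A.18}$$

For a small $\eta>0$, call a shock *favorable* if

$$1\le|u|\le2,\qquad ux_n\ge0,\qquad|e-y_n|\le\eta,\qquad(e-y_n)y_n\le0.$$

Under (A.18), this has conditional probability at least some $p_0>0$. A favorable shock preserves (A.18), and hence the bound $|q_n|\le C_1$. It also has $|d|\ge1+|x_n|$. I claim that $o(\ell)$ consecutive favorable shocks produce a burst.

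In Case 2, after $O(1/\varepsilon)=o(\ell)$ favorable shocks we have $\psi_n\le2\eta^2$ and $v_n\ge1/2$. So $|q_n|\le2\eta$. For small $\eta$, the continuity of $h$ at $b$ gives $|a_n-a^*|\le\delta$, and (ii) applies.

In Case 1, choose $\eta$ so that $|Q(m_n,\sigma y_n)|\ge4\eta$ until a burst occurs. Suppose that $Q$ is positive; the other sign is symmetric. If $q_n\le2\eta$, then Assumption 2.1 gives $|a_n-m_n|\ge c$, and (ii) applies.

If instead $q_n$ and $q_{n+1}$ both exceed $2\eta$, then $v_{n+1}\le C_1/(4\eta^2)$ by (A.16). Also $d(e-y_n-q_nd)\le-\eta d^2$. So (A.1) gives

$$\Delta w_n\le-g(1+w_n^2),\qquad g=\min(c\mu,1).$$

While $w$ remains positive, $1/w$ rises by at least $g$ at each step. Hence $w\le1$ after $O(1/g)$ steps, and $w\le-1$ after $O(1/g)$ more. But $|w_n|\le C/\sigma$. By (A.2), there can be only $O(1/g+\log\ell)$ such steps in all. This is $o(\ell)$ because $\mu\ell\to\infty$, which proves the claim.

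Each trial thus takes $O(\ell/\varepsilon)$ dates, and produces a burst with conditional probability at least $p_0^{o(\ell)}/4=\sigma^{o(1)}$. There are at least $c\sigma^{-1/8}/\ell$ trials. The event that all of them fail is negligible.

*Step 3: counting dates.* Discard these events for all $j$. By date $J_1$, either a burst has occurred or $|m_n-a^*|\le2\delta$ has held.

Once $|m_n-a^*|\le2\delta$, this distance stays below $3\delta$ until the next burst. Indeed, if it reaches $2\delta$, a burst follows within $J_1$ dates, and (iii) applies in the meantime.

Now let $n\ge J_1$ be a date with $|a_n-a^*|>4\delta$. By (i), there is no burst in $[n-J_0,n]$. By (i) and the previous paragraph, $|m_n-a^*|\le3\delta$. So $n+1$ is a burst, by (ii). Such dates are therefore more than $J_0$ apart.

Their share of the first $N$ dates is at most $(J_1+1)/N+1/J_0$, which tends to zero. Since $h$ is bounded and $\delta$ is arbitrary, $N^{-1}\sum_{n<N}E|a_n-a^*|\to0$ in both cases. This proves part 1.

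*Step 4: the infinite horizon.* For part 2, return to the untruncated process, with arbitrary initial beliefs. In the recursions for $m_n$, $y_n$, and $\psi_n$, the weight on initial values tends to zero. The actions are bounded, and the limits superior of $Ey_n^2$ and $E\psi_n$ are bounded uniformly in $\sigma$. By Markov's inequality, (A.17) holds at each sufficiently late date with probability at least $1-C/\ell$.

Divide time into blocks of $\lceil1/(\sigma\varepsilon)\rceil$ dates. By the Markov property and Case 2, the average of $E|a_n-a^*|$ over each sufficiently late block is $o(1)$, uniformly over these blocks. The finitely many earlier blocks do not affect the limit in $N$. This proves part 2. ∎
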